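\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\av}{\operatorname{av}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Sharp Accuracy Barriers for Nash Equilibria in Constrained Deterministic Mean Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a Nash equilibrium can be computed in the constrained mean field games of Grammatico, Parise, Colombino and Lygeros, whose decentralized iterations guarantee an $\mc O(1/N)$-Nash equilibrium for $N$ agents. We fix any rational quadratic stage cost that meets their convergence conditions, and let the horizon, the convex constraints and the bounded aggregation weights vary. Each such cost has an explicit exponent $\nu\in\{2,3,4,\infty\}$, and all four values occur. For large $N$ and strategies of norm at most $R$, a Krasnoselskij iteration in which every agent accounts for its own weight reaches accuracy $\mc O(R^2N^{-\nu})$ in $N^{\nu+1}$ broadcasts if $\nu$ is finite, and any accuracy $\varepsilon$ in $\mc O(R^2/\varepsilon)$ broadcasts otherwise. If $\nu$ is finite, accuracy $R^2N^{-\nu-\eta}$ is PPAD-hard for every $\eta>0$, even with two types of agents and explicitly given polyhedral constraints. Under the PCP-for-PPAD hypothesis, the accuracy of the iteration is optimal up to a constant factor. The barriers at exponents $3$ and $4$ require unequal weights.
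\end{abstract}

\section{Introduction}

Mean field (MF) methods replace a game among many agents by a simpler problem, in which each agent ignores its own effect on the population \cite{hcm,ll}. The result is an $\varepsilon$-Nash equilibrium of the original game, with $\varepsilon$ vanishing as the population size $N$ grows.

Grammatico, Parise, Colombino and Lygeros \cite{gpcl} developed this approach for agents with a common quadratic cost and heterogeneous convex constraints. A coordinator broadcasts a signal, receives a weighted average of the optimal responses, and updates the signal. Under matrix inequalities that involve only the cost, the signals converge for all constraint sets \cite[Corollary 1]{gpcl}, and the limit generates an $\mc O(1/N)$-Nash equilibrium \cite[Theorem 1, Remark 3]{gpcl}. The remaining error is attributed there mainly to the use of a single broadcast signal \cite[Section IV-B]{gpcl}.

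We ask how much of that error can be removed by any efficient method, under the same conditions on the cost. The answer depends on the cost in a discrete way. For some costs all of the error can be removed. For each of the others, it can be reduced to order $N^{-2}$, $N^{-3}$ or $N^{-4}$, and a better exponent is PPAD-hard even for a coordinator who knows every constraint. Thus the finite game can be intractable although its MF problem is solved by a nonexpansive iteration.

Our contributions are as follows.
\begin{itemize}
\item We assign to every stage cost covered by \cite{gpcl} an exponent $\nu\in\{2,3,4,\infty\}$, given by linear algebraic conditions.
\item We show that a Krasnoselskij iteration with one common signal attains accuracy of order $N^{-\nu}$ for large $N$, provided that each agent knows its own aggregation weight. The finite game need not be monotone or have a potential.
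\item For \emph{every} rational cost with finite $\nu$, we prove that a better exponent is PPAD-hard when the horizon is part of the input. Under the PCP-for-PPAD hypothesis, so is an improvement by a large constant factor.
\item We show that with equal weights only the barrier at $N^{-2}$ remains. When $\nu=2$, the unmodified iteration of \cite{gpcl} already attains the barrier.
\end{itemize}

Section \ref{sec:example} gives a motivating example and Section \ref{sec:problem} formulates the problem. Section \ref{sec:main} states the main results and compares them with earlier work. Section \ref{sec:applications} evaluates the exponent for specific costs, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_Q^2:=x^\top Qx$. The relations $\succ$ and $\succcurlyeq$ include symmetry. Vectors in $\R^{pT}$ consist of $T$ stages in $\R^p$. A $p\times p$ matrix $A$ acts on them stage by stage, that is, as $I_T\otimes A$. The constants in $\mc O(\cdot)$ and $\Theta(\cdot)$, and the threshold implicit in ``large $N$'', depend only on the stage matrices $Q,\Delta,C$ and the weight bound $\bar a$ introduced below. In particular they do not depend on $T$ or on the constraints.

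\section{Constrained consensus as motivating example}\label{sec:example}

Let each agent choose a trajectory in the plane from its own convex set of trajectories. At a given stage, let $x\in\R^2$ be its position and $\sigma\in\R^2$ the weighted average position. Consider the stage costs
\begin{equation}\label{eq:examples}
J_{\rm a}=\|x-\sigma\|^2,\qquad J_{\rm b}=\|x-\sigma\|^2-\sigma_1^2,\qquad J_{\rm c}=\|x-\sigma\|^2-\sigma_1^2+x_2^2 .
\end{equation}
The first two differ by a common reward, which an agent who takes $\sigma$ as given ignores. They therefore have the same MF problem: every agent projects the signal onto its constraint set, and the coordinator averages the projections.

The finite games behave differently. For $J_{\rm a}$, every inverse polynomial accuracy can be reached in polynomial time. For $J_{\rm b}$, the best achievable exponent is $3$, unless PPAD has polynomial-time algorithms. Adding the private cost $x_2^2$, as in $J_{\rm c}$, moves it to $4$.

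\section{The accuracy problem in constrained mean field control}\label{sec:problem}

\subsection{Constrained game with quadratic stage cost}

Fix rational $p\times p$ matrices $Q,\Delta,C$ with $Q,\Delta\succcurlyeq0$ and $Q+\Delta\succ0$. For a horizon $T$, agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mc X^i\subset\R^{pT}$ and pays $J(x^i,\sigma)$, where
\begin{equation}\label{eq:cost}
J(x,\sigma):=\|x\|_Q^2+\|x-\sigma\|_\Delta^2+2(C\sigma+c)^\top x,\qquad
\sigma:=\sum_{j=1}^N\theta_jx^j,\qquad \theta_j:=\frac{a_j}{N},
\end{equation}
and $c\in\R^{pT}$. This is the game of \cite[Section III]{gpcl} with time-invariant cost matrices. The constraints may couple the stages.

\begin{standing}[Compactness]
The weights satisfy $a_i\in[0,\bar a]$ and $\sum_ia_i=N$. Each $\mc X^i$ is nonempty, compact and convex, and $\|x\|\le R$ for all $x\in\mc X^i$. \hfill$\square$
\end{standing}

\begin{standing}[Regularity]\label{ass:reg}
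Either $\Delta\prec C$, or
\begin{equation}\label{eq:lmi}
\begin{bmatrix}Q+\Delta&\Delta-C\\(\Delta-C)^\top&Q+\Delta\end{bmatrix}\succcurlyeq0 .
\end{equation}
\hfill$\square$
\end{standing}

This is the union of the conditions in \cite[Corollary 1]{gpcl}, since the firmly nonexpansive case $\Delta\succ C\succcurlyeq-Q$ implies \eqref{eq:lmi} \cite[Remark 4]{gpcl}.

\begin{definition}[Nash equilibrium]
A feasible profile $(x^i)_{i=1}^N$ with aggregate $\sigma$ is an $\varepsilon$-Nash equilibrium if $J(x^i,\sigma)\le J(y,\sigma+\theta_i(y-x^i))+\varepsilon$ for all $i$ and all $y\in\mc X^i$. \hfill$\square$
\end{definition}

A game is \emph{polyhedral} if $c$ and the weights are rational and each $\mc X^i$ is given by a list of rational linear inequalities. The input lists all $N$ agents. Two agents have the same \emph{type} if their weights and constraint sets coincide.

\subsection{Accuracy of the mean field fixed point}

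The scheme of \cite{gpcl} uses the optimal responses $x^{i\star}(z):=\arg\min_{x\in\mc X^i}J(x,z)$ and the aggregation mapping $\mc A(z):=\sum_i\theta_ix^{i\star}(z)$. Strong convexity improves its $\mc O(1/N)$ guarantee by an elementary argument, which we record as a baseline.

\begin{proposition}[Optimal responses]\label{prop:base}
For large $N$ and every $z$, the profile $(x^{i\star}(z))_i$ is an $\varepsilon$-Nash equilibrium with $\varepsilon=\mc O(\|z-\mc A(z)\|^2+R^2N^{-2})$. Under \eqref{eq:lmi}, one of the first $N^2$ iterates of $z\mapsto\frac12(z+\mc A(z))$, started at $0$, gives $\varepsilon=\mc O(R^2N^{-2})$. \hfill$\square$
\end{proposition}

The order $N^{-2}$ is attained. For $J=x^2+2(\sigma-1)x$ on $[0,1]$ with equal weights, the fixed point is $1/2$, and each agent can gain $1/(4N(N+2))$ there.

\subsection{Information structure and corrected responses}

To go further, we let agent $i$ know its own weight $\theta_i$. Put
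\[
F_\theta(x,z):=\tfrac12\left(\nabla_xJ+\theta\,\nabla_\sigma J\right)(x,z).
\]
The \emph{corrected response} $r^i(z)$ is the point $x\in\mc X^i$ such that
\begin{equation}\label{eq:response}
\ip{F_{\theta_i}(x,z)}{y-x}\ge0\qquad\forall y\in\mc X^i .
\end{equation}
For large $N$ it exists and is unique, because $F_{\theta_i}(\cdot,z)$ is affine and strongly monotone. This is the classical fitting-in function, or backward reply, of aggregative games \cite{selten,cornes}. We write $\mc B(z):=\sum_i\theta_ir^i(z)$.

\section{The limits of computable accuracy}\label{sec:main}

\subsection{Tools from complexity theory}\label{sec:tools}

PPAD is the class of search problems for which computing a Brouwer fixed point is complete. It is widely believed not to admit polynomial-time algorithms.

An instance of \textsc{Pure-Circuit} has $m$ nodes, each the output of exactly one gate and an input of at most one gate. Cycles are allowed. One seeks an assignment of values in $\{0,1,\bot\}$ to the nodes that satisfies all gates, in the following sense.
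\begin{itemize}
\item A Boolean gate (NOT, COPY, NOR, OR, NAND or AND) has one output. Whenever the inputs with values in $\{0,1\}$ determine the Boolean function, the output must have the resulting value.
\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}
This problem is PPAD-hard \cite{pure}.

By the \emph{PCP-for-PPAD hypothesis} we mean that, for some constant $\delta_0>0$, it is PPAD-hard to satisfy all but a fraction $\delta_0$ of the gates. This follows from the conjecture of Babichenko, Papadimitriou and Rubinstein \cite{bpr}, by \cite[Theorem 2.2]{fisher}. A proof of that conjecture has recently been announced \cite{openai}. We keep it as an explicit hypothesis, and need it only for sharpness up to a constant factor.

\subsection{Main results: Achievable accuracy and matching barrier}

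Let $\mc K:=\ker(Q+C)\subseteq\R^p$. Call $e\in\R^p$ \emph{separating} if $Ce$ and $\Delta e$ are linearly independent.

\begin{definition}[Accuracy exponent]\label{def:nu}
If $Q\mc K=\{0\}$, set $\nu:=\infty$. Otherwise set
\[
\nu:=\begin{cases}
2&\text{if }C\ne C^\top,\\
3&\text{if }C=C^\top\text{ and }\mc K\text{ contains a separating vector},\\
4&\text{if }C=C^\top\text{ and separating vectors exist, but none is in }\mc K,\\
\infty&\text{if }C=C^\top\text{ and there is no separating vector}.
\end{cases}
\]
\hfill$\square$
\end{definition}

Algorithm \ref{alg} is the Krasnoselskij scheme of \cite{gpcl} with corrected responses. It returns the best iterate, which the coordinator can identify from aggregate information.

\begin{algorithm}[htb]
\caption{Mean field control with corrected responses.}\label{alg}
\textbf{Initialization}: $z_0\leftarrow0$.

\textbf{Iteration}, for $k=0,\dots,L-1$:

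\quad broadcast $z_k$ and receive $\mc B(z_k)$;

\quad $z_{k+1}\leftarrow(1-\lambda)z_k+\lambda\,\mc B(z_k)$.

\textbf{Output}: $(r^i(z_k))_i$ for an index $k<L$ that minimizes $\|z_k-\mc B(z_k)\|$.
\end{algorithm}

We take $\lambda=1/2$ if \eqref{eq:lmi} holds. Otherwise $\lambda$ is a small positive rational that depends only on the stage cost.

\begin{theorem}[Achievable accuracy]\label{th:upper}
For large $N$, Algorithm \ref{alg} returns an $\varepsilon$-Nash equilibrium with
\[
\varepsilon=\begin{cases}
\mc O(R^2N^{-\nu})&\text{if }\nu<\infty\text{ and }L\ge N^{\nu+1},\\
\mc O(R^2/L)&\text{if }\nu=\infty .
\end{cases}
\]
On polyhedral games it runs in time polynomial in $L$ and the input length. \hfill$\square$
\end{theorem}

The next result applies to all algorithms, centralized or not. The stage cost is fixed, and the horizon is part of the input.

\begin{theorem}[Accuracy barrier]\label{th:lower}
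Let $\nu<\infty$. There are $\bar N$ and $\kappa>0$, depending only on the stage cost, such that the following holds for polyhedral games with two types of agents, $c=0$, $\bar a=2$ and $R=\sqrt T$. Computing an $\varepsilon$-Nash equilibrium is PPAD-hard
\begin{enumerate}
\item for $\varepsilon=\kappa N^{-\nu}$, for each fixed $N\ge\bar N$;
\item for $\varepsilon=R^2N^{-\nu-\eta}$, for each fixed $\eta>0$, with $N\ge\bar N$ part of the input;
\item for $\varepsilon=\kappa R^2N^{-\nu}$, for each fixed $N\ge\bar N$, under the PCP-for-PPAD hypothesis. \hfill$\square$
\end{enumerate}
\end{theorem}

Part 2 matches the exponent in Theorem \ref{th:upper}, and part 3 matches the whole bound up to a constant factor. For $\nu=2$ they also match Proposition \ref{prop:base}. The other two barriers are caused by unequal weights.

\begin{corollary}[Equal weights]\label{cor:equal}
Restrict to games with $a_1=\dots=a_N=1$. If $\nu=2$, Theorem \ref{th:lower} remains true for even $N$. If $\nu>2$, Algorithm \ref{alg} attains $\varepsilon=\mc O(R^2/L)$ for large $N$. \hfill$\square$
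\end{corollary}

A finite exponent requires $Q+C$ to be singular, so it occurs only where \eqref{eq:lmi} holds non-strictly. The barrier nevertheless persists when the MF fixed point is unique and the Picard--Banach iteration gains a digit of it every $\mc O(N)$ steps.

\begin{corollary}[Contractions]\label{cor:con}
Let $\nu<\infty$. There is a rational $\rho>0$ such that Theorem \ref{th:lower} remains true when $C$ is replaced by $C+\rho(\Delta-C)/N$, with $\nu$ still the exponent of the original cost. In these games $\mc A$ is a contraction in $\|\cdot\|_{Q+\Delta}$ with factor $1-\rho/N$. \hfill$\square$
\end{corollary}

\begin{remark}
The exponents have the following informal explanation. The agents' self-influence can destabilize the directions in $\mc K$, at rate $1/N$. Displacements and velocities in the other directions are then smaller by a factor $N^{-1/2}$. Descent on a potential continues until it is balanced by the non-gradient part of the dynamics. That part has strength $1$ if $C$ is not symmetric, and strength $1/N$ if it comes from unequal weights. It is attenuated twice by the factor $N^{-1/2}$, except in the case $\nu=3$, where it acts directly on $\mc K$ and is attenuated once. The resulting residuals are $N^{-1}$, $N^{-3/2}$ and $N^{-2}$, and $\varepsilon$ is the square of the residual. \hfill$\square$
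\end{remark}

\subsection{Discussion on earlier results}

Paccagnan, Gentile, Parise, Kamgarpour and Lygeros \cite{wardrop} extend the $\mc O(1/N)$ guarantee to general Lipschitz costs and coupling constraints. They also obtain decentralized convergence to an exact Nash equilibrium when the operator of the finite game is strongly monotone. Belgioioso and Grammatico \cite{bg} treat merely monotone games. These convergence results assume monotonicity of the finite game, which the conditions of \cite{gpcl} do not imply. Potential arguments for aggregative games go back at least to \cite{kukushkin,dubey}. Theorem \ref{th:upper} covers games that have both properties only approximately, and uses the two together. The use of cyclic monotonicity along a trajectory in its proof is familiar from the multiplier analysis of optimization algorithms \cite{lrp}.

PPAD-hardness is known for strongly concave games \cite{pvz}, for anonymous games at exponentially small accuracy \cite{cdo}, for approximate pure equilibria of Lipschitz games \cite{gk}, and for general MF games themselves \cite{ygh}. Complexity thresholds for network Cournot competition are given in \cite{cournot}. Closest to our reduction is the hardness of affine variational inequalities on a cube \cite{bccf}, where the matrix is part of the input. Here the cost is fixed and its MF problem is tractable, so the hard matrix must be produced by the constraints out of finite-population effects. We do this in Lemma \ref{lem:block}; the encoding of gates by thresholds follows \cite{pure}. We are not aware of earlier matching bounds on the computable accuracy, as a function of $N$, for this class of games.

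\section{Applications}\label{sec:applications}

\subsection{Linear quadratic tracking and vehicle charging}

With time-invariant weights, the tracking problem as rewritten in \cite[Section V-A]{gpcl} has $C=(1-\gamma)\Delta$ with $|\gamma|\le1$. This matrix is symmetric and there is no separating vector. The charging problem of \cite[Section V-C]{gpcl} has $Q=0$. Hence $\nu=\infty$ in both cases. For large $N$, corrected responses to one common signal reach any prescribed accuracy, with arbitrary bounded weights.

\subsection{Consensus with common rewards}

The costs in \eqref{eq:examples} correspond to
\begin{align*}
J_{\rm a}&:\quad Q=0, &\Delta&=I, &C&=0, &\mc K&=\R^2,\\
J_{\rm b}&:\quad Q=\diag(1,0), &\Delta&=\diag(0,1), &C&=\diag(-1,0), &\mc K&=\R^2,\\
J_{\rm c}&:\quad Q=I, &\Delta&=\diag(0,1), &C&=\diag(-1,0), &\mc K&=\R\times\{0\}.
\end{align*}
All three satisfy $\Delta\succ C\succcurlyeq-Q$. For the last two, $e$ is separating exactly when both of its coordinates are nonzero. The exponents are therefore $\infty$, $3$ and $4$.

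For the remaining value, take $p=3$ and $J_{\rm d}=\|x\|^2-2(x_1\sigma_1+x_2\sigma_3)$. Here $Q=I$, $\Delta=0$ and $\|C\|=1$, so \eqref{eq:lmi} holds. The space $\mc K$ is the first coordinate axis and $C$ is not symmetric, so $\nu=2$.

\section{Conclusion and Outlook}\label{sec:conclusion}

\subsection*{Conclusion}
For every rational stage cost covered by \cite{gpcl}, we have identified the best exponent of accuracy attainable in polynomial time, assuming that PPAD has no polynomial-time algorithms. A broadcast iteration attains it, so personalized signals and centralized computation cannot improve it. Table \ref{tab} lists the possibilities for the four regularity conditions of \cite{gpcl}.

\begin{table}[htb]
\caption{Exponents that occur under each condition on the cost.}\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Condition&Property of $\mc A$&Bounded weights&Equal weights\\
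\midrule
\eqref{eq:lmi}, strictly&contraction&$\infty$&$\infty$\\
$\Delta\succ C\succcurlyeq-Q$&firmly nonexpansive&$3,\ 4,\ \infty$&$\infty$\\
\eqref{eq:lmi}&nonexpansive&$2,\ 3,\ 4,\ \infty$&$2,\ \infty$\\
$\Delta\prec C$&strictly pseudocontractive&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Outlook on extensions}
We have not optimized the number of broadcasts. For $\nu=\infty$, Theorem \ref{th:upper} gives a running time polynomial in $1/\varepsilon$ and does not address exact computation. Our hard polytopes couple distant stages, and we do not know whether the barriers persist for constraints generated by dynamics of fixed order.

\appendix

\subsection{Normal form and regularity of the corrected responses}

The stagewise change of variables $x\mapsto(Q+\Delta)^{1/2}x$ acts on $Q,\Delta,C$ by congruence. It preserves costs, responses, the iteration and $\nu$, and changes norms by bounded factors. We therefore assume $Q+\Delta=I$, except where we refer to the \emph{original coordinates}. With $M:=\Delta-C$ we have $0\preccurlyeq\Delta\preccurlyeq I$, $\mc K=\ker(I-M)$, and
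\begin{align}
J(x,\sigma)&=\|x\|^2-2x^\top M\sigma+\sigma^\top\Delta\sigma+2c^\top x,\notag\\
F_\theta(x,z)&=(I-\theta M^\top)x-(M-\theta\Delta)z+c.\label{eq:F}
\end{align}
Standing Assumption \ref{ass:reg} says that $M\prec0$ or $\|M\|\le1$. A vector $e$ is separating if and only if $Me$ and $\Delta e$ are independent. Let $\Pi$ be the orthogonal projection onto $\mc K^\perp$, let $M_{\rm a}:=(M-M^\top)/2$, and write $\E\,y^i:=\sum_i\theta_iy^i$. Throughout, $N$ is large.

\begin{lemma}[Residuals and equilibria]\label{lem:regret}
Let $(x^i)_i$ be a feasible profile with aggregate $\sigma$.
\begin{enumerate}
\item If $\ip{F_{\theta_i}(x^i,\sigma)+w}{y-x^i}\ge0$ for all $y\in\mc X^i$, then agent $i$ can gain at most $2\|w\|^2$.
\item If the profile is an $\varepsilon$-Nash equilibrium, then $\|x^i-r^i(\sigma)\|^2\le2\varepsilon$ for all $i$. \hfill$\square$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
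A deviation from $x^i$ to $x^i+h$ changes the cost of agent $i$ by
\begin{equation}\label{eq:dev}
2\ip{F_{\theta_i}(x^i,\sigma)}{h}+\|h\|^2-2\theta_ih^\top Mh+\theta_i^2h^\top\Delta h .
\end{equation}
In part 1 this is at least $-2\|w\|\|h\|+\frac12\|h\|^2\ge-2\|w\|^2$. For part 2, take $h=r^i(\sigma)-x^i$. By \eqref{eq:response} and \eqref{eq:F}, $\ip{F_{\theta_i}(x^i,\sigma)}{h}\le-\|h\|^2+\theta_ih^\top Mh$. Hence \eqref{eq:dev} is at most $-(1-\theta_i^2)\|h\|^2\le-\frac12\|h\|^2$.
\end{IEEEproof}

\begin{lemma}[Structure of the cost]\label{lem:structure}
Let $\|M\|\le1$.
\begin{enumerate}
\item $I-M=\Pi(I-M)\Pi$, and hence $M_{\rm a}=\Pi M_{\rm a}\Pi$.
\item If $Q\mc K=\{0\}$, then $C=\Pi C\Pi$.
\item If $Q\mc K\ne\{0\}$ and $\nu\in\{4,\infty\}$, there is $d\in[0,1]$ such that $Z:=\Delta-dM$ is symmetric and $Z=Z\Pi$. If $\nu=\infty$, then $Z=0$. \hfill$\square$
\end{enumerate}
\end{lemma}

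\begin{IEEEproof}
For $v\in\mc K$ we have $\|M^\top v-v\|^2\le2\|v\|^2-2\ip{v}{Mv}=0$, which gives part 1. If also $Qv=0$, then $\Delta v=v$ and $Cv=C^\top v=0$, which gives part 2.

In part 3, $M$ is symmetric, and every nonzero $v\in\mc K$ is an eigenvector of $\Delta$, since $Mv=v$ and $v$ is not separating. Thus $\Delta$ acts on $\mc K$ as a scalar $d\in[0,1]$, and $Z$ vanishes on $\mc K$. Suppose that $Zw\neq0$ for some $w\in\mc K^\perp$. Take $e=v+w$ with $0\ne v\in\mc K$. Then $Ze$ is a nonzero vector of $\mc K^\perp$, whereas $Me=v+Mw\notin\mc K^\perp$. So $e$ is separating and $\nu=4$.
\end{IEEEproof}

For two signals $z,z'$, put $\delta:=z-z'$ and $\xi^i:=r^i(z)-r^i(z')$. Adding the two instances of \eqref{eq:response} gives
\begin{equation}\label{eq:mono}
\ip{(I-\theta_iM^\top)\xi^i-(M-\theta_i\Delta)\delta}{\xi^i}\le0 .
\end{equation}
Define $\mc T:=\frac12(\mathrm{Id}+\mc B)$ and
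\[
D(z,z'):=\E\|\xi^i-\delta\|^2+\|\Pi\delta\|^2 .
\]
Note that $\E\|\Pi\xi^i\|^2\le2D(z,z')$.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $\|M\|\le1$. Then every $r^i$ is $\frac32$-Lipschitz, and there are constants $\kappa_1\ge0$ and $\kappa_2>0$ such that
\begin{equation}\label{eq:diss}
\|\mc T(z)-\mc T(z')\|^2\le\left(1+\frac{\kappa_1}{N}\right)\|z-z'\|^2-\kappa_2D(z,z').
\end{equation}
If $Q\mc K=\{0\}$, one can take $\kappa_1=0$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $t_i:=\theta_i/(1-\theta_i)\le\frac14$. After division by $1-\theta_i$, \eqref{eq:mono} reads
\[
\ip{\xi^i-M\delta}{\xi^i}+t_i\ip{(I-M^\top)\xi^i}{\xi^i}+t_i\ip{C\delta}{\xi^i}\le0 .
\]
The middle term is nonnegative and $\|C\|\le2$. Hence $\|\xi^i\|\le\frac32\|\delta\|$ and
\[
\|\xi^i\|^2+\|\xi^i-M\delta\|^2\le\|\delta\|^2-2t_i\ip{C\delta}{\xi^i}.
\]
By convexity and the parallelogram law,
\begin{align*}
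\|\mc T(z)-\mc T(z')\|^2
&\le\tfrac12\|\delta\|^2+\tfrac12\E\|\xi^i\|^2-\tfrac14\E\|\xi^i-\delta\|^2\\
&\le\|\delta\|^2-\tfrac12\E\|\xi^i-M\delta\|^2-\tfrac14\E\|\xi^i-\delta\|^2-\E\,t_i\ip{C\delta}{\xi^i}\\
&\le\|\delta\|^2-\tfrac18\E\|\xi^i-\delta\|^2-\tfrac1{16}\|(I-M)\delta\|^2-\E\,t_i\ip{C\delta}{\xi^i}.
\end{align*}
We have $\|\Pi\delta\|=\mc O(\|(I-M)\delta\|)$, and the last term is $\mc O(\|\delta\|^2/N)$. This proves \eqref{eq:diss}. If $Q\mc K=\{0\}$, the last term is $\mc O(D(z,z')/N)$ by Lemma \ref{lem:structure}, and it is absorbed by halving $\kappa_2$.
\end{IEEEproof}

\subsection{A three-stage block}\label{app:block}

Assume $\nu<\infty$. Then $\mc K\ne\{0\}$, and so $\|M\|\le1$. Take $c=0$. Let $\lfloor N/3\rfloor$ agents have type I and the others type II, with respective weights $\theta_i$ equal to
\[
\alpha:=\frac1{2\lfloor N/3\rfloor},\qquad\beta:=\frac1{2(N-\lfloor N/3\rfloor)} .
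\]
Each type has total weight $1/2$, all $a_i\le2$, and $\alpha$, $\beta$ and $\alpha-\beta$ are $\Theta(1/N)$.

Consider one stage in which the two types play $x$ and $y$, so that $\sigma=(x+y)/2$. With
\[
B_\theta:=\tfrac12(M-\theta\Delta),\qquad A_\theta:=I-\theta M^\top-B_\theta,
\]
we have $F_\alpha(x,\sigma)=A_\alpha x-B_\alpha y$ and $F_\beta(y,\sigma)=A_\beta y-B_\beta x$. Suppose that type II is confined to the span of $e\in\R^p$. Define
\[
Y_e:=\frac{ee^\top B_\beta}{e^\top A_\beta e}\quad(e\ne0),\qquad Y_0:=0,\qquad\Gamma_e:=A_\alpha-B_\alpha Y_e .
\]
These matrices are $\mc O(1)$, because $e^\top A_\beta e\ge(\frac12-\mc O(1/N))\|e\|^2$. For $y=Y_ex$,
\begin{equation}\label{eq:elim}
\ip{F_\beta(y,\sigma)}{e}=0,\qquad F_\alpha(x,\sigma)=\Gamma_ex .
\end{equation}
Thus $\Gamma_e$ is the operator that type I faces once type II has adjusted. The next lemma combines three such stages so that only a one-way interaction between two scalars remains.

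\begin{lemma}[One-way interaction]\label{lem:block}
There are $e_1,e_2,e_3\in\R^p$, a matrix $\Lambda\in\R^{3p\times2}$ with $\|\Lambda\|=\mc O(1)$, and a positive $\mu=\Theta(N^{-\nu/2})$ such that
\[
\Lambda^\top\diag(\Gamma_{e_1},\Gamma_{e_2},\Gamma_{e_3})\,\Lambda=\mu\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
The vectors $e_1,e_2,e_3$ belong to a finite set independent of $N$. In the original coordinates they are rational and have norm at most $1$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
We use a vector $v\in\mc K$ with $Qv\ne0$. If $\nu\in\{3,4\}$ we also use a separating vector $e$, with $e\in\mc K$ when $\nu=3$. If $\nu=2$ we put $e=0$. In the original coordinates $\mc K$ is a rational subspace, and being separating or having $Qv\neq0$ are open conditions. So $v$ and $e$ can be chosen rational there, with norm at most $1$.

\emph{Stages of both signs.} Let $s_\theta:=v^\top A_\theta v$ and $b_\theta:=v^\top B_\theta v$. For $\theta\in\{\alpha,\beta\}$ both equal $\frac12\|v\|^2+\mc O(1/N)$, and $s_\theta-b_\theta=-\theta\,v^\top Qv$. Therefore
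\begin{align}
g_+&:=v^\top\Gamma_0v=\tfrac12\|v\|^2+\mc O(1/N),\notag\\
g_-&:=v^\top\Gamma_vv=(s_\alpha-b_\alpha)+\frac{b_\alpha}{s_\beta}(s_\beta-b_\beta)
=-(\alpha+\beta)\,v^\top Qv+\mc O(N^{-2}).\label{eq:neg}
\end{align}
Since $Q\succcurlyeq0$, we have $v^\top Qv>0$. So $g_+=\Theta(1)$ and $-g_-=\Theta(1/N)$ are positive.

\emph{A nonsymmetric stage.} We find $\Lambda_1\in\R^{p\times2}$ with $\|\Lambda_1\|=\mc O(1)$ such that $G:=\Lambda_1^\top\Gamma_e\Lambda_1$ satisfies
\begin{equation}\label{eq:skew}
\|G\|=\mc O(1/N),\qquad0<\mu:=G_{12}-G_{21}=\Theta(N^{-\nu/2}).
\end{equation}
If $\nu=2$, then $\Gamma_0-\Gamma_0^\top=-M_{\rm a}+\mc O(1/N)$ with $M_{\rm a}\ne0$. Fix $w_1,w_2$ with $w_1^\top M_{\rm a}w_2<0$ and take $\Lambda_1=N^{-1/2}[w_1,\ w_2]$.

If $\nu\in\{3,4\}$, the matrices $A_\theta$ and $B_\theta$ are symmetric. Put $w_1:=\Delta e$ and $w_2:=Me$. Since $2B_\theta e=w_2-\theta w_1$,
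\[
\Gamma_e-\Gamma_e^\top=\frac{\alpha-\beta}{4\,e^\top A_\beta e}\left(w_1w_2^\top-w_2w_1^\top\right).
\]
The vectors $w_1,w_2$ are independent, so
\[
w_1^\top(\Gamma_e-\Gamma_e^\top)w_2=\frac{\alpha-\beta}{4\,e^\top A_\beta e}\left(\|w_1\|^2\|w_2\|^2-\ip{w_1}{w_2}^2\right)
\]
is positive and $\Theta(1/N)$. For $\nu=4$, the choice $\Lambda_1=N^{-1/2}[w_1,\ w_2]$ gives \eqref{eq:skew}.

For $\nu=3$ we have $w_2=e\in\mc K$ and $\Gamma_e=I-\frac12M-ee^\top/(2\|e\|^2)+\mc O(1/N)$. Hence $\Gamma_ew_2$ and $\Gamma_e^\top w_2$ are $\mc O(1/N)$. The second column then needs no scaling, and $\Lambda_1=[N^{-1/2}w_1,\ w_2]$ gives \eqref{eq:skew}.

\emph{Cancellation.} The matrix $\mu\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]-G$ is symmetric and $\mc O(1/N)$. Write it as $\ell_2o_2o_2^\top+\ell_3o_3o_3^\top$ with orthonormal $o_2,o_3\in\R^2$. Put $e_1=e$, and for $j=2,3$ put
\[
(e_j,\Lambda_j):=\begin{cases}\big(0,\ \sqrt{\ell_j/g_+}\;vo_j^\top\big)&\text{if }\ell_j\ge0,\\
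\big(v,\ \sqrt{\ell_j/g_-}\;vo_j^\top\big)&\text{if }\ell_j<0.\end{cases}
\]
Then $\|\Lambda_j\|=\mc O(1)$ and $\Lambda_j^\top\Gamma_{e_j}\Lambda_j=\ell_jo_jo_j^\top$. Stacking $\Lambda_1,\Lambda_2,\Lambda_3$ gives $\Lambda$.
\end{IEEEproof}

\subsection{Main proofs}

\subsection*{Proof of Proposition \ref{prop:base}}
The response $x=x^{i\star}(z)$ satisfies \eqref{eq:response} with $F_0$ in place of $F_{\theta_i}$. With $\sigma=\mc A(z)$,
\[
F_0(x,z)-F_{\theta_i}(x,\sigma)=M(\sigma-z)+\theta_i(M^\top x-\Delta\sigma).
\]
Lemma \ref{lem:regret} gives the first claim. Under \eqref{eq:lmi}, $\mc A$ is nonexpansive and has a fixed point $\bar z$ \cite[Theorem 3]{gpcl}. So $\frac12(\mathrm{Id}+\mc A)$ is firmly nonexpansive, and its iterates satisfy $\sum_k\|z_{k+1}-z_k\|^2\le\|\bar z\|^2=\mc O(R^2)$. The second claim follows. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:upper}}
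For the accuracy bounds we rescale $c$ and the constraints so that $R=1$. All iterates and responses are then $\mc O(1)$. By Lemma \ref{lem:regret} and \eqref{eq:F}, the profile $(r^i(z))_i$ is an $\mc O(\|z-\mc B(z)\|^2)$-Nash equilibrium. It therefore suffices to bound the smallest squared residual.

\emph{Step 1: the case in which \eqref{eq:lmi} fails.} Here $P:=-M\succ0$ and $\nu=\infty$. From \eqref{eq:mono} we get $\|\xi^i\|\le(\|M\|+1)\|\delta\|$ and $\ip{P\delta}{\xi^i}\le\theta_i\|\delta\|\|\xi^i\|$. Thus, in the norm $\|\cdot\|_P$, the mapping $\mathrm{Id}-\mc B$ is $\frac12$-strongly monotone and $\ell$-Lipschitz, with $\ell\ge1$ depending only on the cost. For $\lambda\le1/(2\ell^2)$, one step multiplies squared distances by at most $1-\lambda+\lambda^2\ell^2\le1-\lambda/2$. The residuals decay geometrically, which gives $\mc O(1/L)$.

\emph{Step 2: two consequences of dissipation.} From now on $\|M\|\le1$ and $z_{k+1}=\mc T(z_k)$. By Brouwer's theorem, $\mc B$ has a fixed point $z^*$. Put
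\[
\delta_k:=z_{k+1}-z_k,\qquad\hat z_k:=z_k-z^*,\qquad\hat x_k^i:=r^i(z_k)-r^i(z^*),\qquad\xi_k^i:=\hat x_{k+1}^i-\hat x_k^i .
\]
Then $\mc B(z_k)-z_k=2\delta_k$ and $\E\hat x_k^i=\hat z_k+2\delta_k$. Let $\av$ denote the average over $k=0,\dots,L-1$, and set
\[
S:=\av\|\delta_k\|^2,\qquad U:=\av D(z_k,z^*),\qquad W:=\av D(z_{k+1},z_k).
\]
The smallest squared residual is at most $4S$. Summing \eqref{eq:diss} over the pairs $(z_k,z^*)$, and over the pairs $(z_{k+1},z_k)$, gives
\begin{equation}\label{eq:UW}
U=\mc O(1/N+1/L),\qquad W=\mc O(S/N+1/L).
\end{equation}
If $Q\mc K=\{0\}$, then $\kappa_1=0$ and $U=\mc O(1/L)$. Jensen's inequality gives $4S\le U$, which settles that case. Assume henceforth that $Q\mc K\neq\{0\}$.

\emph{Step 3: cyclic monotonicity.} Define
\[
q_k^i:=Mz_k+\theta_i\left(M^\top r^i(z_k)-\Delta z_k\right),\qquad
\psi_i(q):=\max_{x\in\mc X^i}\left\{\ip{q-c}{x}-\tfrac12\|x\|^2\right\}.
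\]
By \eqref{eq:response} and \eqref{eq:F}, the maximum in $\psi_i(q_k^i)$ is attained at $r^i(z_k)$. Hence
\[
\ip{r^i(z_k)}{q_{k+1}^i-q_k^i}\le\psi_i(q_{k+1}^i)-\psi_i(q_k^i).
\]
The function $\psi_i$ is $\mc O(1)$-Lipschitz for every $c$, and $q_k^i=\mc O(1)$. We average over $k$ and subtract the telescoping terms $\ip{r^i(z^*)}{q_{k+1}^i-q_k^i}$, to obtain
\begin{equation}\label{eq:cyclic}
\av\ip{\hat x_k^i}{q_{k+1}^i-q_k^i}\le\mc O(1/L).
\end{equation}

If $\nu\in\{4,\infty\}$, take $d$ and $Z$ from Lemma \ref{lem:structure}. Otherwise take $d=0$ and $Z=\Delta$. In either case $Z$ is symmetric and
\[
q_{k+1}^i-q_k^i=(1-d\theta_i)M\delta_k+\theta_iM^\top\xi_k^i-\theta_iZ\delta_k .
\]
Multiply \eqref{eq:cyclic} by $\tau_i:=\theta_i/(1-d\theta_i)=\mc O(1/N)$ and sum over $i$. This gives $I_1+I_2-I_3\le\mc O(1/L)$, where
\[
I_1:=\av\ip{\hat z_k+2\delta_k}{M\delta_k},\quad
I_2:=\av\E\,\tau_i\ip{\hat x_k^i}{M^\top\xi_k^i},\quad
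I_3:=\av\E\,\tau_i\ip{\hat x_k^i}{Z\delta_k}.
\]

\emph{Step 4: the three terms.} For a symmetric matrix $G=\mc O(1)$ and a sequence $y_k=\mc O(1)$ with increments $h_k:=y_{k+1}-y_k$, summation by parts gives
\begin{equation}\label{eq:parts}
\av\ip{y_k}{Gh_k}=-\tfrac12\av\ip{h_k}{Gh_k}+\mc O(1/L).
\end{equation}
We apply \eqref{eq:parts} to the symmetric part of $M$, and the Cauchy--Schwarz inequality to $M_{\rm a}=\Pi M_{\rm a}\Pi$. Lemma \ref{lem:structure} gives $\ip{\delta_k}{M\delta_k}\ge\|\delta_k\|^2-2\|\Pi\delta_k\|^2$, and so
\[
I_1\ge\tfrac32S-3W-\|M_{\rm a}\|\sqrt{UW}-\mc O(1/L).
\]
We have $\|\xi_k^i\|\le\frac32\|\delta_k\|$, $\av\E\|\Pi\hat x_k^i\|^2\le2U$ and $\av\E\|\Pi\xi_k^i\|^2\le2W$. The same splitting of $M^\top$ therefore gives
\[
|I_2|=\mc O\Big(\tfrac1N\big(S+1/L+\|M_{\rm a}\|\sqrt{UW}\big)\Big).
\]
In $I_3$, write $\hat x_k^i=\hat z_k+(\hat x_k^i-\hat z_k)$. Apply \eqref{eq:parts} to the first part and the Cauchy--Schwarz inequality to the second. With $V:=\av\|Z\delta_k\|^2$,
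\[
|I_3|=\mc O\Big(\tfrac1N\big(S+1/L+\sqrt{UV}\big)\Big).
\]
We combine these estimates, bound $3W$ by \eqref{eq:UW}, and absorb the terms $\mc O(S/N)$ on the left. The result is
\begin{equation}\label{eq:master}
S=\mc O\Big(\frac1L+\|M_{\rm a}\|\sqrt{UW}+\frac1N\sqrt{UV}\Big).
\end{equation}

\emph{Step 5: the exponents.} If $\nu=\infty$, then $M_{\rm a}=Z=0$, and $S=\mc O(1/L)$. Let $\nu<\infty$ and $L\ge N^{\nu+1}$. We may assume $S\ge N^{-\nu}$, so that $1/L\le S/N$. Then $U=\mc O(1/N)$ and $W=\mc O(S/N)$, and the term $1/L$ in \eqref{eq:master} can be absorbed.
\begin{itemize}
\item If $\nu=2$, then $V\le S$, so $S=\mc O(N^{-1}\sqrt S)$.
\item If $\nu=3$, then $M_{\rm a}=0$ and $V\le S$, so $S=\mc O(N^{-3/2}\sqrt S)$.
\item If $\nu=4$, then $M_{\rm a}=0$ and $Z=Z\Pi$. Hence $V=\mc O(W)$, and $S=\mc O(N^{-2}\sqrt S)$.
\end{itemize}
In each case $S=\mc O(N^{-\nu})$.

\emph{Step 6: running time.} We work in the original coordinates. For $\mc X^i=\{x:Hx\le h\}$, write $F_{\theta_i}(x,z)=Gx+q$. The response is obtained by minimizing $x^\top(Gx+q)+h^\top y$ subject to $Gx+q+H^\top y=0$, $Hx\le h$ and $y\ge0$. Indeed, on the feasible set this objective equals the complementarity gap $y^\top(h-Hx)$. The problem is a convex quadratic program, so it can be solved exactly in polynomial time \cite{ktk}. On each face of $\mc X^i$, the response is an affine function of $z$ whose coefficients have polynomial length. Each round therefore multiplies a common denominator of the bounded vector $z_k$ by an integer of polynomial length. All numbers thus have length polynomial in $L$ and the input. \hfill$\blacksquare$

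\subsection*{Proof of Theorem \ref{th:lower}}
Given a \textsc{Pure-Circuit} instance with $m$ nodes and a large $N$, we construct a game with $T=3m$, in time polynomial in $m$ and $N$. We then show that any rational $\varepsilon$-Nash equilibrium yields, in polynomial time, an assignment that violates $\mc O(\varepsilon N^\nu)$ gates.

\emph{Step 1: the gates.} Read $u\in[0,1]^m$ as an assignment, with all values in $(0,1)$ standing for $\bot$. To each node $j$ attach an affine function $\phi_j(u)$ of the inputs $u_a,u_b$ of the gate that outputs $j$:
\[
\text{NOT: }u_a-\tfrac12,\qquad\text{NOR: }u_a+u_b-\tfrac12,\qquad\text{NAND: }u_a+u_b-\tfrac32 .
\]
For COPY, OR and AND use the respective negatives. For the two outputs of PURIFY use $\frac14-u_a$ and $\frac34-u_a$. Call $j$ \emph{good} if
\[
\phi_j(u)\ge\tfrac14\ \Rightarrow\ u_j=0,\qquad\text{and}\qquad\phi_j(u)\le-\tfrac14\ \Rightarrow\ u_j=1 .
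\]
A gate whose outputs are good is satisfied. For a Boolean gate, inputs that force $0$ give $\phi_j\ge\frac12$, and inputs that force $1$ give $\phi_j\le-\frac12$. For PURIFY, the two functions differ by $\frac12$, so one has modulus at least $\frac14$. Both are at least $\frac14$ if $u_a=0$, and both are at most $-\frac14$ if $u_a=1$.

Write $\phi(u)=\Phi u+\phi(0)$. The absolute row and column sums of $\Phi$ are at most $2$, so $\|\Phi\|\le2$. Also $|\phi_j|\le\frac32$ on the cube.

\emph{Step 2: the game.} Use the weights of Appendix \ref{app:block} and the data of Lemma \ref{lem:block}. Divide the horizon into $m$ blocks of three stages. Let $x(u)\in\R^{pT}$ have $j$th block $\Lambda\,[u_j;\,\phi_j(u)]$, and set
\[
\mc X^{\rm I}:=\{x(u):u\in[0,1]^m\},\qquad
\mc X^{\rm II}:=\big([-e_1,e_1]\times[-e_2,e_2]\times[-e_3,e_3]\big)^m,
\]
where $[-e,e]$ is a segment. Let $Y$ and $\Gamma$ be block diagonal, with $m$ copies of $\diag(Y_{e_1},Y_{e_2},Y_{e_3})$ and of $\Gamma':=\diag(\Gamma_{e_1},\Gamma_{e_2},\Gamma_{e_3})$, respectively.

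We make two adjustments to $\Lambda$. First we multiply it by a small constant, which multiplies $\mu$ by the square of that constant. Then we round its entries in the original coordinates to multiples of $N^{-3}$. If the constant is small enough, then $Y\mc X^{\rm I}\subseteq\mc X^{\rm II}$, and every stage of every feasible strategy has norm at most $1$ in the original coordinates. So $R=\sqrt T$ is admissible. Since $1/\mu=\mc O(N^2)$, after rounding we have
\begin{equation}\label{eq:H}
\Lambda^\top\Gamma'\Lambda=\mu H,\qquad H=\begin{bmatrix}0&1\\0&0\end{bmatrix}+\mc O(1/N).
\end{equation}
The matrix $\Lambda$ has $6p$ bounded entries, and the left side of \eqref{eq:H} is computed by rational arithmetic in the original coordinates. Suitable $\Lambda,e_1,e_2,e_3$ can therefore be found by enumeration in time polynomial in $N$.

As $H$ is not symmetric, $\Lambda$ has rank $2$. Hence $u\mapsto x(u)$ is injective, and linear algebra gives an inequality description of $\mc X^{\rm I}$ in polynomial time.

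\emph{Step 3: eliminating type II.} Take an $\varepsilon$-Nash equilibrium with aggregate $\sigma$. Agents of the same type may play differently, but they have the same corrected response. Put $x:=r^{\rm I}(\sigma)$ and $y:=r^{\rm II}(\sigma)$. By Lemma \ref{lem:regret},
\[
\sigma=\tfrac12(x+y)+\zeta,\qquad\|\zeta\|\le\sqrt{2\varepsilon}.
\]
The assignment we output is the unique $u$ with $x=x(u)$. It is computable in polynomial time by Step 6 of the preceding proof.

Let $\bar y:=Yx\in\mc X^{\rm II}$ and $\bar\sigma:=(x+\bar y)/2$. By \eqref{eq:elim}, $\bar y=r^{\rm II}(\bar\sigma)$ and $F_\alpha(x,\bar\sigma)=\Gamma x$. The Lipschitz bound of Lemma \ref{lem:diss} gives
\[
\|\sigma-\bar\sigma\|\le\tfrac12\|y-\bar y\|+\|\zeta\|\le\tfrac34\|\sigma-\bar\sigma\|+\|\zeta\| .
\]
So $\|\sigma-\bar\sigma\|\le4\|\zeta\|$, and $F_\alpha(x,\sigma)=\Gamma x+w$ with $\|w\|=\mc O(\sqrt\varepsilon)$.

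\emph{Step 4: decoding.} Let $u'\in[0,1]^m$ and $h:=u'-u$. By \eqref{eq:H},
\begin{align*}
\ip{x(u')-x(u)}{\Gamma x(u)}
&=\mu\,\ip{h}{H_{11}u+H_{12}\phi(u)+\Phi^\top(H_{21}u+H_{22}\phi(u))}\\
&=\mu\,\ip{h}{\phi(u)+w'},
\end{align*}
where $\|w'\|_\infty=\mc O(1/N)$ by the bound on the column sums of $\Phi$. The linear part of $u\mapsto x(u)$ has norm $\mc O(1)$. Hence $\ip{x(u')-x(u)}{w}=\mu\ip{h}{w''}$, where
\[
\|w''\|^2=\mc O(\varepsilon/\mu^2)=\mc O(\varepsilon N^\nu).
\]
Neither $w'$ nor $w''$ depends on $u'$. Condition \eqref{eq:response} for type I becomes
\[
\ip{\phi(u)+w'+w''}{u'-u}\ge0\qquad\forall u'\in[0,1]^m .
\]
Thus $j$ is good whenever $|w'_j+w''_j|<\frac14$. For large $N$ we have $\|w'\|_\infty\le\frac18$, so at most $64\|w''\|^2$ nodes are not good. Each node is the output of one gate, and therefore $\mc O(\varepsilon N^\nu)$ gates are violated.

\emph{Step 5: the three claims.} If $\varepsilon=\kappa N^{-\nu}$ with $\kappa$ small, the number of violated gates is less than one. This proves part 1. For part 2, choose $N\ge\bar N$, polynomial in $T$, with $N^\eta\ge T/\kappa$. Then $R^2N^{-\nu-\eta}\le\kappa N^{-\nu}$. For part 3, the choice $\varepsilon=\kappa TN^{-\nu}$ leaves $\mc O(\kappa T)$ violated gates, out of at least $m/2=T/6$. For small $\kappa$ this is a fraction less than $\delta_0$. \hfill$\blacksquare$

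\subsection*{Proof of Corollary \ref{cor:equal}}
For $\nu=2$, the proof of Lemma \ref{lem:block} does not use $\alpha\ne\beta$. We may therefore take $N/2$ agents of each type, with $\alpha=\beta=1/N$. The case $\nu=\infty$ is contained in Theorem \ref{th:upper}. For $\nu\in\{3,4\}$ we have $M_{\rm a}=0$, and all $\tau_i$ equal one number $\tau$. By \eqref{eq:parts},
\[
I_3=\tau\av\ip{\hat z_k+2\delta_k}{Z\delta_k}=\mc O\big((S+1/L)/N\big).
\]
So \eqref{eq:master} holds without its last two terms, and $S=\mc O(1/L)$. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:con}}
The modification replaces $M$ by $M':=(1-\rho/N)M$. Each $x^{i\star}(z)$ is the projection of $M'z-c$ onto $\mc X^i$, which gives the contraction factor.

In Lemma \ref{lem:block}, keep the vectors $v$ and $e$ of the original cost. Each of $s_\alpha-b_\alpha$ and $s_\beta-b_\beta$ increases by $\rho\|v\|^2/N+\mc O(N^{-2})$. Since $\alpha+\beta\ge2/N$, any fixed $0<\rho<v^\top Qv/\|v\|^2$ leaves $g_-$ in \eqref{eq:neg} negative and of order $1/N$. The identity for $\Gamma_e-\Gamma_e^\top$ holds with $w_2=M'e$, and the other estimates in that lemma already allow errors $\mc O(1/N)$ in $M$. Beyond Lemma \ref{lem:block}, the proof of Theorem \ref{th:lower} uses Lemma \ref{lem:regret} and the Lipschitz bound of Lemma \ref{lem:diss}. Both hold uniformly over all matrices of norm at most $1$, and hence for $M'$. \hfill$\blacksquare$

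\end{document}
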